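# Limits of Power Control in Semi-Asynchronous Over-the-Air Federated Learning with Fixed Device Latencies

Claude

*Autonomous unpublished manuscript*

**Abstract**—Semi-asynchronous federated learning with over-the-air computation avoids waiting for stragglers: after each period, the server averages the models that are ready, with weights set by transmit power. In this paper, we determine how fast this mechanism can be made when every device has a fixed latency of at most $S$ periods. Devices exchange information only when they finish together. Over connected schedules, the worst-case time for information to reach every device is exactly $S(S-1)$ periods if all devices start together. With arbitrary starts it is
$$S^2(1+\sqrt2)^{(2+o(1))\ln S/\ln\ln S},$$
and we also find its dependence on the number of devices. For convex $L$-smooth losses with a $\mu$-strongly convex average, exact gradients and learning rates at most $1/L$, the worst-case time to relative accuracy $\varepsilon$ is of order $(L/\mu)\ln(1/\varepsilon)$ times these expressions. The lower bound covers every power control rule and persists under Gaussian channel noise in high dimension. The matching scheme assumes a noiseless channel and schedules learning rates as well as powers.

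**Index Terms**—Federated edge learning, periodic aggregation, over-the-air computation, lower bounds, set-pair inequalities.

## I. Introduction

In federated learning (FL) at the wireless edge, over-the-air computation (AirComp) lets many devices upload to a parameter server (PS) at once. A synchronous round, however, lasts as long as its slowest device. Kou, Ji, Zhong and Zhang [1] address this with PAOTA, which combines AirComp with periodic aggregation, a mechanism also studied by Hu, Chen and Larsson [2]. They bound the optimality gap and choose transmit powers to minimize the bound. We ask how much any choice of powers can achieve.

In PAOTA, the new global model is an average of the arriving models alone, and only their senders receive it. The previous global model does not enter, as it does in FedFix [3]. Information therefore passes between two devices only when they finish in the same period. Xiang et al. [4], [5] call such an exchange implicit gossiping and prove upper bounds when every uplink is randomly active in each round. With fixed latencies, the upload times are instead arithmetic progressions.

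For $K$ devices whose links recur within $B$ rounds and form a connected graph, information spreads within $(K-1)B$ rounds. Delays of order $KB$ also appear in lower bounds for general time-varying networks [6]. Two periodic devices that meet do so at intervals equal to the least common multiple of their periods, as is familiar from wake-up scheduling [7]. These facts give the bound $(K-1)S^2$, and we know of no sharper published bound for our setting. Here, however, the network cannot be chosen freely: the same congruences decide both who meets and how often.

Our contributions are as follows.

- We determine the worst-case spreading time for fixed latencies, including the constant in its second-order exponent. The bound $(K-1)S^2$ has the right order up to the threshold $K=4^{(1+o(1))\ln S/\ln\ln S}$ and fails to be tight beyond it. No number of devices can make the time exceed $S^{2+o(1)}$.
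- We prove the upper bound through a set-pair inequality for residue classes. We match it with schedules whose latencies differ by less than a factor of two.
- For smooth convex losses with a strongly convex average and learning rates at most $1/L$, we turn these schedules into a convergence lower bound. It holds even for power control that knows the data and all future channel noise.
- For a noiseless channel and exact gradients, we give a matching choice of powers and learning rates. The optimal dependence on $S$ is quadratic even with the common start of [1], whereas synchronous training needs only linear dependence.

Our set-pair inequality belongs to the family started by Bollobás [8], and its proof adapts the random partition argument for Tuza's inequality [9]. Fornal and Sun [10] study a different question about greatest common divisors of disjoint residue classes. Splitting a hard objective between distant devices is a standard idea [11]. Quadratics with a shared minimizer were used against Local SGD by Patel et al. [12].

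## II. System Model

### A. Learning Problem

A set $\mathcal K$ of at least two devices minimizes
$$F(\boldsymbol w)=\sum_{k\in\mathcal K}\omega_kF_k(\boldsymbol w),\qquad \omega_k\ge0,\quad \sum_k\omega_k=1.$$
Let $F^*$ be the minimum, let $\boldsymbol w^0$ be the initial model, and put $\Delta_0=F(\boldsymbol w^0)-F^*$.

### B. Periodic Aggregation with Fixed Latencies

Each round lasts $\Delta T$ seconds. Device $k$ needs $\tau_k\in\mathbb N$ rounds for one training job. It starts its first job from $\boldsymbol w^0$ at an integer round $o_k\in(-\tau_k,0]$. The devices ready in round $r\ge1$ are
$$\mathcal K^r=\{k:\ r\equiv o_k \pmod{\tau_k}\}.$$
We call the collection $(o_k,\tau_k)_k$ a *schedule*. It has a *common start* if all $o_k=0$, as in [1]. The *meeting graph* joins two devices if they are ever ready together.

A *journey* from $k_0$ to $k_m$ consists of devices $k_0,\dots,k_m$ and rounds $r_1<\dots<r_m$ such that $k_{i-1},k_i\in\mathcal K^{r_i}$. Repeated devices and $m=0$ are allowed. The *flooding time* $D$ is the least integer such that, for every integer $t\ge0$, every ordered pair of devices is joined by a journey within $(t,t+D]$. Every device must be ready in each such window, so $\tau_k\le D$.

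For lower bounds we need a delay that recurs. A schedule is *$\Gamma$-slow* if it has disjoint device sets $U,V$ such that:

- $|U|=|V|\ge|\mathcal K|/4$;
- for every $R$, each journey within $(0,R]$ switches between $U$ and $V$ at most $R/\Gamma$ times.

Switches are counted after deleting the devices outside $U\cup V$ from the journey. Taking $R=D$ shows that $D\ge\Gamma$.

### C. Aggregation via AirComp

Each round with $\mathcal K^r\neq\emptyset$ has three steps.

(a) **Local training.** Each ready device has taken $M\ge1$ gradient steps from the model it last received, obtaining $\boldsymbol w_k^r$.

(b) **Upload.** The ready devices invert their nonzero channel gains and transmit with power coefficients $p_k^r\ge0$, where $\varsigma^r=\sum_{k\in\mathcal K^r}p_k^r>0$. As in [1], the PS obtains
$$\boldsymbol w^r=\sum_{k\in\mathcal K^r}\frac{p_k^r}{\varsigma^r}\boldsymbol w_k^r+\frac{\boldsymbol n^r}{\varsigma^r},\tag{1}$$
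where the $\boldsymbol n^r\sim\mathcal N(0,\sigma_n^2\boldsymbol I)$ are independent.

(c) **Broadcast.** The ready devices receive $\boldsymbol w^r$ and start their next jobs from it.

In an empty round nothing is sent, and we set $\boldsymbol w^r=\boldsymbol w^{r-1}$.

A *policy* chooses all powers and a learning rate in $[0,1/L]$ for each local step. It may use any information, including the losses and future noise. This includes PAOTA at the learning rates analyzed in [1], whose bound requires $2\eta^2M^2L^2<1$.

## III. Convergence Limits and Optimal Power Control

We first determine the worst-case flooding time. We then derive a lower bound for all policies and construct a policy that matches it.

### A. Convergence Analysis

***Assumption 1:*** *There are at most $K$ devices, every $\tau_k\le S$, and the meeting graph is connected. Here $K\ge2$ and $S\ge3$.*

***Assumption 2:*** *Each $F_k$ is convex and $L$-smooth, $F$ is $\mu$-strongly convex, and $\kappa=L/\mu\ge8$. Local gradients are exact.*

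Without connectivity, no model is trained on the data of all devices. Connectivity is automatic under a common start.

Let $D(K,S)$ be the largest flooding time under Assumption 1. Define
$$\lambda=\frac{\ln S}{\ln\ln S},\qquad \theta_*=1-\frac1{\sqrt2},\qquad \theta=\min\Big\{\frac{\ln K}{\ln S},\theta_*\Big\},$$
$$c(\theta)=(2-\theta)\ln(2-\theta)-2(1-\theta)\ln(1-\theta)-\theta\ln\theta,$$
$$\Psi(K,S)=\min\{\ln K,\ c(\theta)\lambda\}.$$
The function $c$ increases continuously from $c(0)=\ln4$ to $c(\theta_*)=2\ln(1+\sqrt2)$.

Two devices meet rarely when their periods are large and nearly coprime. But nearly coprime periods also make it hard to avoid meeting other devices. The first lemma quantifies this conflict. Write $\nu_q(m)$ for the exponent of the prime $q$ in $m$.

***Lemma 1:*** *Consider finitely many pairs of residue classes $A_i=z_i+m_i\mathbb Z$ and $B_i=z_i+n_i\mathbb Z$, with $A_i\cap B_j=\emptyset$ whenever $i\ne j$. For each prime $q$, take any random variable $E_q$ on the nonnegative integers and put*
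$$\rho_q(e,e')=\begin{cases}\Pr(E_q\ge e),&e=e',\\ \tfrac12\Pr(E_q=\min\{e,e'\}),&e\ne e'.\end{cases}$$
*Then*
$$\sum_i\frac1{\gcd(m_i,n_i)}\prod_q\rho_q\big(\nu_q(m_i),\nu_q(n_i)\big)\le1.\tag{2}$$

*Proof:* Put $g_i=\gcd(m_i,n_i)$. Independently sample the $E_q$, uniform signs $\xi_q$, and a uniform residue $Z$ modulo $\prod_ig_i$. Let $\mathcal E_i$ be the event that $Z\equiv z_i\pmod{g_i}$ and that, for every prime $q$, with $e=\nu_q(m_i)$ and $e'=\nu_q(n_i)$:

- if $e=e'$, then $E_q\ge e$;
- if $e\ne e'$, then $E_q=\min\{e,e'\}$ and $\xi_q=\operatorname{sign}(e-e')$.

The $i$-th term of (2) is $\Pr(\mathcal E_i)$, so it suffices to show that these events are disjoint.

Suppose that $\mathcal E_i$ and $\mathcal E_j$ both occur, and fix $q$. The definition gives
$$\min\{\nu_q(m_i),E_q\}=\nu_q(g_i),\qquad \min\{\nu_q(n_j),E_q\}=\nu_q(g_j).$$
Moreover, $\nu_q(m_i)>E_q$ forces $\xi_q=+1$, whereas $\nu_q(n_j)>E_q$ forces $\xi_q=-1$. Hence $\min\{\nu_q(m_i),\nu_q(n_j)\}$ is at most $E_q$, and therefore at most both $\nu_q(g_i)$ and $\nu_q(g_j)$.

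Thus $\gcd(m_i,n_j)$ divides $g_i$ and $g_j$, so $z_i\equiv Z\equiv z_j$ modulo $\gcd(m_i,n_j)$. The Chinese remainder theorem gives $A_i\cap B_j\ne\emptyset$, and so $i=j$. ∎

***Lemma 2:*** *Fix $\vartheta\in(0,\theta_*]$. As $S\to\infty$, uniformly over all $K$ with $\theta\le\vartheta$,*
$$D(K,S)\le S^2e^{(c(\vartheta)+o(1))\lambda}.$$

*Proof:* See Appendix A. ∎

***Lemma 3:*** *There are absolute constants $a_0$ and $c_0>0$ with the following property. For integers $a\ge a_0$ and $0\le b\le a/2$, put*
$$\ell=2a+b,\qquad P=\ell\ln^2\ell,\qquad W=\frac{\ell!}{a!\,a!\,b!}.$$
*If $K\ge80$ and $S\ge4^\ell P^{a+b}$, there is a $\Gamma$-slow schedule satisfying Assumption 1, with all periods in $(S/2,S]$ and*
$$\Gamma\ge c_0S^2\min\{KP^{-b},\ W\ell^{-3}\}.\tag{3}$$

*Proof:* See Appendix B. ∎

These lemmas give our main result.

***Theorem 1:*** *Under Assumption 1, the following hold.*

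*(i) The largest flooding time of a schedule with a common start is $S(S-1)$.*

*(ii) As $\min\{K,S\}\to\infty$,*
$$D(K,S)=S^2e^{(1+o(1))\Psi(K,S)}.$$
*In particular, $D(K,S)=S^2(1+\sqrt2)^{(2+o(1))\lambda}$ whenever $K\ge S^{\theta_*}$.*

*(iii) Fix $\delta\in(0,1)$ and let $S\to\infty$. Then $D(K,S)=\Theta(KS^2)$ if $K\le4^{(1-\delta)\lambda}$, and $D(K,S)=o(KS^2)$ if $K\ge4^{(1+\delta)\lambda}$.*

*Each lower bound is attained by the parameter $\Gamma$ of a $\Gamma$-slow schedule with all periods in $(S/2,S]$.*

*Proof:* See Appendix C. ∎

***Theorem 2:*** *Fix a $\Gamma$-slow schedule, an integer $n\ge1$, and $L,\mu$ with $\kappa\ge8$. There are an initial model and equally weighted quadratic losses on $\mathbb R^{2n}$, satisfying Assumption 2 and sharing a minimizer, such that for every policy and all $M$, $R$ and $\sigma_n$,*
$$\mathbb E\Big[\min_{r\le R}F(\boldsymbol w^r)\Big]-F^*\ \ge\ \frac14\Big(1-\frac{2R}{n}\Big)\exp\Big(-\frac{12R}{\kappa\Gamma}\Big)\Delta_0.\tag{4}$$
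*If $\sigma_n=0$, the bound holds surely and without the factor $1-2R/n$.*

*Proof:* See Appendix D. ∎

Theorem 2 limits any refinement of the convergence bound or the power optimization of [1]. In dimension at least $8R$, the expected gap after $R$ rounds is at least $\frac18e^{-12R/(\kappa\Gamma)}\Delta_0$, whatever the transmit power. All local gradients vanish at the optimum, so this delay is separate from the usual bias caused by conflicting local minimizers.

### B. Power Control Design

Algorithm 1 carries out one exact gradient step on $F$ every $2D$ rounds. It assigns each device a scalar mass, routes all mass to a fixed device $h$, and then spreads the resulting model. Its aggregation weights depend only on the schedule and the $\omega_k$. On a noiseless channel, the powers in a round can be scaled together to meet any positive power budget.

---

**Algorithm 1: Power control by mass routing**

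**Require:** the schedule, its flooding time $D$, the weights $\omega_k$, the constant $L$, and a device $h$.

For $t=0,2D,4D,\dots$:

1. Each job that starts at or before round $t$ and is uploaded after round $t$ takes one step with learning rate $1/L$.
2. Set $m_k\leftarrow\omega_k$ for all $k$.
3. For $r=t+1,\dots,t+D$: if the ready devices have positive total mass, use $p_k^r\propto m_k$. Then assign their total mass to one ready device that has a journey to $h$ within $(r,t+D]$.
4. Declare only $h$ informed.
5. For $r=t+D+1,\dots,t+2D$: if some ready device is informed, let one such device transmit alone, and declare all ready devices informed.

All other learning rates are zero. Powers in the remaining rounds are arbitrary.

---

***Theorem 3:*** *Under Assumptions 1 and 2 with $\sigma_n=0$, Algorithm 1 produces within $2jD$ rounds a global model whose gap is at most $(1-1/\kappa)^j\Delta_0$.*

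*Proof:* Suppose that after round $t$ the last model received by every device is $\boldsymbol w$. This holds for $t=0$. Since $\tau_k\le D$, jobs started in $(t,t+D]$ and jobs uploaded in $(t+D,t+2D]$ leave their models unchanged.

Let $\boldsymbol x_k$ be the next model that device $k$ will upload. After step 2,
$$\sum_km_k\boldsymbol x_k=\boldsymbol w-\tfrac1L\nabla F(\boldsymbol w)=:\boldsymbol w^+.\tag{5}$$

We claim that after each round $r$ of step 3, equation (5) holds and every device of positive mass has a journey to $h$ within $(r,t+D]$. Both statements hold at $r=t$. A device that is not ready in round $r$ keeps its journey. For a ready device of positive mass, either that device or the next one on its journey is a valid recipient in step 3. Finally, (1) replaces the ready models by their mass-weighted average, which preserves (5). This proves the claim.

After round $t+D$, all mass is at $h$, so $h$ has received the global model $\boldsymbol w^+$. Step 5 delivers $\boldsymbol w^+$ along every journey from $h$, and an informed device never receives another model during that step. All devices therefore hold $\boldsymbol w^+$ after round $t+2D$.

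Smoothness and strong convexity give
$$F(\boldsymbol w^+)-F^*\le F(\boldsymbol w)-F^*-\frac{\|\nabla F(\boldsymbol w)\|^2}{2L}\le\Big(1-\frac1\kappa\Big)\big(F(\boldsymbol w)-F^*\big).$$
Induction completes the proof. ∎

Let $R^*$ be the number of rounds that the best policy needs to produce a model with gap at most $\varepsilon\Delta_0$, in the worst case over schedules, losses and initial models.

***Corollary 1:*** *Under Assumptions 1 and 2, with $\sigma_n=0$ and $0<\varepsilon\le1/16$,*
$$R^*=\kappa\ln(1/\varepsilon)\,S^2e^{(1+o(1))\Psi(K,S)}$$
*as $\min\{K,S\}\to\infty$, uniformly in $\kappa$, $\varepsilon$ and $M$. If only common starts are allowed, then for all $K\ge2$ and $S\ge3$,*
$$\frac1{24}\le\frac{R^*}{S(S-1)\,\kappa\ln(1/\varepsilon)}\le3.$$

*Proof:* By Theorem 2, a $\Gamma$-slow schedule requires at least $\frac1{12}\kappa\Gamma\ln\frac1{4\varepsilon}\ge\frac1{24}\kappa\Gamma\ln\frac1\varepsilon$ rounds. By Theorem 3, $2D\lceil\kappa\ln(1/\varepsilon)\rceil\le3D\kappa\ln(1/\varepsilon)$ rounds suffice. Now apply Theorem 1, noting that $\Psi\to\infty$ absorbs constant factors. ∎

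## IV. Performance Comparison

We compare periodic aggregation analytically with two alternatives, under the conditions of Corollary 1.

(1) *Synchronous aggregation.* Waiting for all devices gives one exact gradient step every $S$ rounds.

(2) *A PS that retains a model.* If the PS may include its stored model in the average, it acts as a device with period $1$ and data weight $0$. Then $D\le2S$, and Theorem 3 applies.

**Table I. Worst-case number of rounds, divided by $\kappa\ln(1/\varepsilon)$**

| Mechanism | Rounds |
|---|---|
| Synchronous aggregation | $O(S)$ |
| Periodic aggregation with a retained model | $O(S)$ |
| Rule (1), common start | $\Theta(S^2)$ |
| Rule (1), arbitrary starts, $K\le4^{(1-\delta)\lambda}$ | $\Theta(KS^2)$ |
| Rule (1), arbitrary starts, $K=\lfloor S^\theta\rfloor$, fixed $0<\theta<\theta_*$ | $S^2e^{(c(\theta)+o(1))\lambda}$ |
| Rule (1), arbitrary starts, $K\ge S^{\theta_*}$ | $S^2(1+\sqrt2)^{(2+o(1))\lambda}$ |

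If the longest job takes $T_{\max}$ seconds, then $S=\lceil T_{\max}/\Delta T\rceil$. With a common start, one effective gradient step costs order $T_{\max}^2/\Delta T$ seconds in the worst case. Shortening the aggregation period can therefore slow training. For example, devices with latencies of 14 s and 15 s meet every 16 s when $\Delta T=8$ s, but only every 210 s when $\Delta T=1$ s.

These results do not conflict with the experiments of [1], where latencies are random and each job takes at most two periods.

## V. Conclusion

For fixed latencies and connected schedules, we determined the worst-case flooding time of periodic model aggregation, exactly for a common start and up to a factor $e^{o(\Psi)}$ for arbitrary starts. For smooth convex losses with a strongly convex average, the same expressions govern the best possible training time on a noiseless channel, and the lower bound survives channel noise in high dimension. Power control cannot remove the quadratic dependence on $S$, whereas retaining one model at the PS does. We have not determined the optimal rate for random latencies, for a noisy channel, or when all devices must use one constant learning rate.

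## Appendix A: Proof of Lemma 2

Take a shortest path $k_0,\dots,k_m$ between two devices in the meeting graph, so $m<K$. Put $m_i=\tau_{k_{i-1}}$, $n_i=\tau_{k_i}$ and $g_i=\gcd(m_i,n_i)$. The $i$-th edge is available once every $m_in_i/g_i$ rounds. From any starting time, the path can therefore be traversed within
$$S^2\sum_{i=1}^m\frac1{g_i}\tag{6}$$
rounds. In particular, $D(K,S)\le(K-1)S^2$.

Let $A_i$ and $B_i$ be the residue classes of $k_{i-1}$ and $k_i$. They intersect. A shortest path is induced, so $A_i\cap B_j=\emptyset$ when $|i-j|\ge3$. Lemma 1 thus applies to each of the three classes of indices modulo $3$. Set
$$y=\frac{\ln S}{(\ln\ln S)^3},\qquad u=\frac{1-\vartheta}{2-\vartheta},\qquad v=\frac{\vartheta}{2-\vartheta}.$$
Then $2u+v=1$. Also $v\le u^2$, with equality when $\vartheta=\theta_*$.

For primes $q\le y$, take $E_q$ uniform on $\{0,\dots,\lfloor\log_2S\rfloor\}$. Their total contribution to each product in (2) is at least
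$$(2+2\log_2S)^{-y}=e^{-o(\lambda)}.$$

For primes $q>y$, take $\Pr(E_q\ge e)=v^e$. Then $\frac12\Pr(E_q=e)=v^eu$, so
$$\rho_q(e,e')\ge v^{\min\{e,e'\}}u^{|e-e'|}.$$
Write $g_i=S^\beta$, so that $m_in_i/g_i^2\le S^{2-2\beta}$. A positive integer $x$ has at most $\ln x/\ln y$ prime factors above $y$, counted with multiplicity. The large primes therefore contribute at least
$$\exp\Big(-\frac{\ln S}{\ln y}\,\psi(\beta)\Big),\qquad \psi(\beta)=\beta\ln\frac1v+2(1-\beta)\ln\frac1u.$$

Here $\ln S/\ln y=(1+o(1))\lambda$ and $\psi(\vartheta)=c(\vartheta)$. The function $\psi$ is nondecreasing, and it is constant if $\vartheta=\theta_*$. If $\vartheta<\theta_*$, then $K\le S^\vartheta$. In either case, $\psi(\beta)\le c(\vartheta)$ for every edge with $g_i\le K$.

The edges with $g_i>K$ contribute at most $1$ to $\sum_i1/g_i$. Applying (2) to the others gives
$$\sum_{i=1}^m\frac1{g_i}\le1+3e^{(c(\vartheta)+o(1))\lambda}.$$
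Substitution into (6) proves the lemma. ∎

## Appendix B: Proof of Lemma 3

We construct many pairs of devices that meet rarely, called gates, and connect them in a cycle without shortcuts. Throughout, $a_0$ is sufficiently large.

### A. Choice of the Gates

By Chebyshev's prime estimate, there are distinct primes $q_1,\dots,q_\ell$ in $(4\ell,P]$. All of them exceed $23$. Write $q_I=\prod_{j\in I}q_j$ and $Q_0=q_1\cdots q_\ell$.

A *type* is an ordered partition $T=(I,J,G)$ of $\{1,\dots,\ell\}$ with $|I|=|J|=a$ and $|G|=b$. There are $W\le3^\ell$ types. By the pigeonhole principle, there are powers of two $X,Y$ and a family $\mathcal T$ of types such that
$$|\mathcal T|\ge\frac{W}{(1+a\log_2P)^2}\ge\frac W{\ell^3},$$
and every type in $\mathcal T$ has $q_I\in[X,2X)$ and $q_J\in[Y,2Y)$. Put $g=Q_0/(XY)$. These types satisfy $g/4<q_G\le g$, and hence $g<4P^b$.

A *gate* is a pair $(T,\gamma)$ with $T\in\mathcal T$ and $\gamma_j\in\{2,\dots,q_j-1\}$ for $j\in G$. Since $\prod_j(1-2/q_j)\ge1/2$, the number $N_0$ of gates satisfies
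$$\max\{|\mathcal T|,\ |\mathcal T|g/8\}\le N_0\le3^\ell P^b.$$
Keep any $N=4\lfloor\min\{K/5,N_0\}/4\rfloor$ gates. Then $N\ge16$ and $N\ge\frac12\min\{K/5,N_0\}$.

Choose three more moduli:

- $\pi_A$ is the largest power of $17$ not exceeding $SY/(143Q_0)$;
- $\pi_B$ is the largest power of $19$ not exceeding $SX/(143Q_0)$;
- $\pi_H$ is the least power of $23$ that is at least $N$.

Both $Q_0/X$ and $Q_0/Y$ are less than $2P^{a+b}$. The hypothesis on $S$ gives $\pi_A,\pi_B\ge4^\ell/(286\cdot19)\ge|\mathcal T|$. Give the types distinct labels $\iota(T)\in\{0,\dots,|\mathcal T|-1\}$. These labels remain distinct modulo $\pi_A$ and modulo $\pi_B$.

Since $b\le a/2$ and $3^\ell\le16^a$,
$$\pi_H\le23\,(16\sqrt P)^a\le(4\ell)^a\le\min\{q_I,q_J\}.\tag{7}$$
With $c_1=(143^2\cdot17\cdot19)^{-1}$, we also have
$$Q:=Q_0\pi_A\pi_B\ge c_1S^2/g.\tag{8}$$

Each gate determines a unique integer $z\in[0,Q)$ that is congruent to $0$ modulo $q_I$, to $1$ modulo $q_J$, to $\gamma_j$ modulo $q_j$ for $j\in G$, and to $\iota(T)$ modulo $\pi_A\pi_B$. Different gates have different values of $z$. Number the retained gates $0,\dots,N-1$, giving the even indices to the $N/2$ smallest values of $z$. Below, gate indices are reduced to this range modulo $N$.

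### B. The Devices and Their Meeting Graph

For gate $i=(T,\gamma)$, create five devices. The table lists the residues that a round must have for each device to be ready. A dash means no condition.

| Device | mod $q_I$ | mod $q_J$ | mod $q_j$, $j\in G$ | mod $\pi_A$ | mod $\pi_B$ | mod $\pi_H$ |
|---|---|---|---|---|---|---|
| $H_i$ | – | – | – | – | – | $i$ |
| $A_i'$ | – | – | $\gamma_j$ | $\iota(T)$ | – | $i$ |
| $A_i$ | $0$ | – | $\gamma_j$ | $\iota(T)$ | – | – |
| $B_i$ | – | $1$ | $\gamma_j$ | – | $\iota(T)$ | – |
| $B_i'$ | – | – | $\gamma_j$ | – | $\iota(T)$ | $i+1$ |

Next, assign the primes $3,5,7,11,13$ to the five pairs of roles
$$(H,A),\quad(H,B),\quad(A',B),\quad(A',B'),\quad(A,B').$$
For each pair, require residue $0$ modulo its prime in the first role and residue $1$ in the second. Devices in these pairs of roles can then never meet. Each role occurs in two pairs, so each period is multiplied by at most $143$.

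By the Chinese remainder theorem, each device is now described by one residue class with an odd modulus. The modulus of $A_i$ is at most $143(Q_0/Y)\pi_A\le S$, and similarly for $B_i$. By (7), the other three moduli are also at most $S$. Finally, for each device require residue $0$ modulo the power of two that brings its period into $(S/2,S]$. These last conditions are mutually compatible and do not change the meeting graph.

Two devices meet exactly when their conditions agree at every prime. The pairs of roles not yet excluded behave as follows.

- Two devices with roles in $\{A,A'\}$ meet exactly when they belong to the same gate. The modulus $\pi_A$ forces equal types, and the primes in $G$ then force equal $\gamma$. The same holds for roles in $\{B,B'\}$.
- Because of $\pi_H$, the device $H_i$ meets exactly $A_i'$ and $B_{i-1}'$.
- Suppose that the $A$-device of a gate of type $(I,J,G)$ meets the $B$-device of a gate of type $(I',J',G')$. No $\gamma_j$ equals $0$ or $1$, so $I\cap(J'\cup G')=\emptyset$ and $J'\cap(I\cup G)=\emptyset$. Thus $I\subseteq I'$ and $J'\subseteq J$. Equal sizes force equal types, and then equal $\gamma$. Conversely, $A_i$ and $B_i$ do meet.

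The meeting graph is therefore exactly the cycle
$$H_0,A_0',A_0,B_0,B_0',H_1,\dots,B_{N-1}',H_0,$$
which has $5N\le K$ devices.

### C. Bound on the Switching Time

Group the devices into cells $C_i=\{B_{i-1},B_{i-1}',H_i,A_i',A_i\}$. The only edges between cells are the edges $A_iB_i$, which join $C_i$ to $C_{i+1}$. Such an edge is available only in rounds congruent to its gate's value $z$ modulo $Q$.

Let $z_*$ be the least value of $z$ among the odd gates. Divide time into the phases $[jQ,jQ+z_*)$ and $[jQ+z_*,(j+1)Q)$ for $j\ge0$. Within one phase, only gates of one parity are available. These gates form a matching of the cells, so a journey moves a net distance of at most one cell per phase.

Let
$$U=\bigcup_{0\le i<N/4}C_i,\qquad V=\bigcup_{N/2\le i<3N/4}C_i.$$
Each set contains a quarter of the devices, and their distance along the cycle of cells is $N/4+1$. A time interval of length $\Delta$ meets at most $2\Delta/Q+3$ phases. Every passage between $U$ and $V$ thus takes time at least $(N/4-2)Q/2\ge NQ/16$.

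Successive passages occupy disjoint intervals, so the schedule is $\Gamma$-slow with $\Gamma=NQ/16$. By (8) and the bounds on $N$ and $N_0$,
$$\Gamma\ge\frac{c_1}{32}S^2\min\Big\{\frac{K}{20P^b},\ \frac{W}{8\ell^3}\Big\}.$$
This proves (3). ∎

## Appendix C: Proof of Theorem 1

*(i)* Under a common start, any two devices meet at all multiples of the least common multiple of their periods, which is at most $S(S-1)$. Two devices with periods $S$ and $S-1$ meet only at multiples of $S(S-1)$. Taking them as $U$ and $V$ gives an $S(S-1)$-slow schedule.

*(ii)* By compactness, it suffices to consider sequences with $K,S\to\infty$ and $\theta\to\theta_0\in[0,\theta_*]$. Fix $\delta\in(0,1)$.

For the upper bound, combine $D(K,S)\le KS^2$ with Lemma 2 at $\vartheta=\min\{\theta_0+\delta,\theta_*\}$. Letting $\delta\to0$ and using the continuity of $c$ gives $\ln(D(K,S)/S^2)\le(1+o(1))\Psi$.

For the lower bound, take
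$$a=\lceil(1-\delta)(1-\theta_0)\lambda\rceil,\qquad b=\lfloor(1-\delta)\theta_0\lambda\rfloor.$$
Then $b/a\le\theta_*/(1-\theta_*)=\sqrt2-1<1/2$. Since $\ln P=(1+o(1))\ln\ln S$, we have $4^\ell P^{a+b}=S^{1-\delta+o(1)}$. Hence Lemma 3 applies for large $K$ and $S$. Stirling's formula gives
$$\ln(W\ell^{-3})=(1-\delta+o(1))\,c(\theta_0)\lambda.$$
If $\theta_0=0$, then $KP^{-b}=K$. If $\theta_0>0$, then $KP^{-b}\ge S^{\delta\theta_0-o(1)}$, which eventually exceeds $W$. In both cases, (3) yields
$$\ln(\Gamma/S^2)\ge(1-\delta-o(1))\Psi.$$
Letting $\delta\to0$ proves (ii).

*(iii)* Suppose that $80\le K\le4^{(1-\delta)\lambda}$. Apply Lemma 3 with $b=0$ and $a=\lceil(1-\delta/2)\lambda\rceil$. For large $S$ we have $W\ell^{-3}\ge K$, so $\Gamma\ge c_0KS^2$. For $K<80$, use part (i). The matching upper bound is $(K-1)S^2$.

Now suppose that $K\ge4^{(1+\delta)\lambda}$, and again let $\theta\to\theta_0$. If $\theta_0=0$, then $\Psi\le(1+o(1))\ln K/(1+\delta)$. If $\theta_0>0$, then $\Psi=o(\ln K)$. In both cases, (ii) gives $D(K,S)=o(KS^2)$. ∎

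## Appendix D: Proof of Theorem 2

Write $\boldsymbol w$ as a $2\times n$ matrix with rows $\boldsymbol x$ and $\boldsymbol y$. Let $f=|U|/|\mathcal K|\in[1/4,1/2]$, and choose $\phi\in(0,\pi/6]$ with $\sin^2\phi=1/(2f\kappa)$. Define
$$F_k(\boldsymbol w)=\begin{cases}\frac L2\|\boldsymbol x\sin\phi-\boldsymbol y\cos\phi\|^2,&k\in U,\\[2pt] \frac L2\|\boldsymbol x\sin\phi+\boldsymbol y\cos\phi\|^2,&k\in V,\\[2pt] 0,&\text{otherwise.}\end{cases}$$
These losses are convex, $L$-smooth and minimized at zero. Their average is
$$F(\boldsymbol w)=\frac\mu2\|\boldsymbol x\|^2+fL\cos^2\phi\,\|\boldsymbol y\|^2,$$
which is $\mu$-strongly convex. Let $\boldsymbol w^0$ have rows $\boldsymbol e_1$ and $\boldsymbol 0$, so that $\Delta_0=\mu/2$.

Let $\Pi_\pm$ be the orthogonal projection of $\mathbb R^2$ onto the line spanned by $(\cos\phi,\pm\sin\phi)$. A local step with rate $\eta$ multiplies $\boldsymbol w$ on the left by $(1-\eta L)\boldsymbol I+\eta L\Pi_+$ on $U$, and by the same expression with $\Pi_-$ on $V$. Since $\eta L\in[0,1]$ and $\Pi_\pm^2=\Pi_\pm$, a whole job applies a convex combination of the identity and the corresponding projection. Jobs outside $U\cup V$ apply the identity.

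Fix any realization of the noise and of the policy's choices. Unrolling (1) gives, for $r\le R$,
$$\boldsymbol w^r=\Phi_0\boldsymbol w^0+\sum_{s=1}^r\Phi_s\boldsymbol n^s\tag{9}$$
with $2\times2$ matrices $\Phi_s$. The matrix $\Phi_0$ is a convex combination of products of identities and projections, each product taken along a journey within $(0,R]$.

Delete the identities from such a product and merge equal adjacent projections. Because the schedule is $\Gamma$-slow, what remains is an alternating product of $j\le1+R/\Gamma$ projections. Its $(1,1)$ entry is $1$ if $j=0$, and otherwise
$$\cos^2\phi\,(\cos2\phi)^{j-1}\ge(\cos2\phi)^j.$$
Since $\cos2\phi=1-1/(f\kappa)\ge1-4/\kappa$, we obtain
$$(\Phi_0)_{11}^2\ge(1-4/\kappa)^{2+2R/\Gamma}\ge\tfrac14e^{-12R/(\kappa\Gamma)}.\tag{10}$$
The last step uses $\kappa\ge8$ and $1-z\ge e^{-3z/2}$ for $0\le z\le1/2$.

Let $\mathcal Z\subseteq\mathbb R^n$ be the span of the rows of $\boldsymbol n^1,\dots,\boldsymbol n^R$. By (9), the first row of $\boldsymbol w^r$ lies in $(\Phi_0)_{11}\boldsymbol e_1+\mathcal Z$. Together with (10), this shows that, simultaneously for all $r\le R$,
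$$F(\boldsymbol w^r)\ge\tfrac14e^{-12R/(\kappa\Gamma)}\operatorname{dist}(\boldsymbol e_1,\mathcal Z)^2\,\Delta_0.$$

The right side does not depend on the policy. The subspace $\mathcal Z$ has dimension at most $2R$ and a rotation-invariant law, so $\mathbb E\operatorname{dist}(\boldsymbol e_1,\mathcal Z)^2\ge1-2R/n$. This proves (4). If $\sigma_n=0$, then $\mathcal Z=\{\boldsymbol 0\}$ and the distance equals $1$. ∎

## References

[1] Z. Kou, Y. Ji, X. Zhong and S. Zhang, "Semi-asynchronous federated edge learning for over-the-air computation," arXiv:2305.04066, 2023.

[2] C.-H. Hu, Z. Chen and E. G. Larsson, "Device scheduling and update aggregation policies for asynchronous federated learning," arXiv:2107.11415, 2021.

[3] Y. Fraboni, R. Vidal, L. Kameni and M. Lorenzi, "A general theory for federated optimization with asynchronous and heterogeneous clients updates," arXiv:2206.10189, 2022.

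[4] M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong and L. Su, "Empowering federated learning with implicit gossiping: Mitigating connection unreliability amidst unknown and arbitrary dynamics," arXiv:2404.10091, 2024.

[5] M. Xiang, N. Michelusi, Y. C. Eldar and L. Su, "Over-the-air federated learning in heterogeneous mobile wireless networks," arXiv:2609.32832, 2026.

[6] D. Kovalev, A. Beznosikov, A. Sadiev, M. Persiianov, P. Richtárik and A. Gasnikov, "Optimal algorithms for decentralized stochastic variational inequalities," arXiv:2202.02771, 2022.

[7] F. De Pellegrini, K. Gomez, D. Miorandi and I. Chlamtac, "Distributed wake-up scheduling for energy saving in wireless networks," arXiv:1106.1516, 2011.

[8] B. Bollobás, "On generalized graphs," *Acta Math. Acad. Sci. Hungar.*, vol. 16, 1965.

[9] Z. Tuza, "Inequalities for two set systems with prescribed intersections," *Graphs Combin.*, vol. 3, 1987.

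[10] J. Fornal and Y.-C. Sun, "On the problem of large gcd for disjoint residue classes," arXiv:2607.24655, 2026.

[11] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," arXiv:1702.08704, 2017.

[12] K. K. Patel, M. Glasgow, A. Zindari, L. Wang, S. U. Stich, Z. Cheng, N. Joshi and N. Srebro, "The limits and potentials of Local SGD for distributed heterogeneous learning with intermittent communication," arXiv:2405.11667, 2024.
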